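# Bayes-optimal tracking of interacting dynamics over sparse graphs: Belief Propagation from a known steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Propagation (BP) on trajectories is used to infer the state of epidemics and kinetic spin systems from sparse observations. On random graphs it can fail in *hard phases*, even when the model is known exactly. We prove that no hard phase occurs when a continuous-time dynamics is tracked from a known configuration whose local statistics are stationary. The result covers every finite-state, nearest-neighbor Markov dynamics with single-node jumps, at every coupling strength, observed through informative tests at any positive rate. The graphs must have bounded degree, be locally tree-like and contain no small dense subgraphs, as is the case for random regular graphs. A number of iterations independent of the size gives the present marginals to any prescribed mean-square accuracy. If the full state is disclosed once every $L$ time units and is steady on average, BP follows the exact filter for arbitrarily long times, at linear cost and with mean-square deviation $O(1/L)$. This holds from any initial condition for Glauber dynamics at any positive temperature and for homogeneous SIS epidemics on regular graphs. Counterexamples show that continuous time, stationarity and knowledge of the starting state are each needed.

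---

The best estimate of the hidden state of a stochastic system is its posterior distribution given the observations. On a large network this is a sum over exponentially many histories. Belief Propagation (BP) replaces the sum by local equations for messages that depend on pairs of trajectories [1]. The Matrix Product Belief Propagation (MPBP) of Crotti and Braunstein [2], building on [3], made these equations usable for recurrent processes such as SIS, SIRS and Glauber dynamics.

Whether the equations give the right answer on a large random graph is a separate question. Reference [2] appeals to the Nishimori condition, namely that the data come from the model used for inference. This condition does not suffice. Many such problems have a hard phase, in which the data contain information that no local algorithm extracts [4]. For epidemics, the optimality of BP has been conjectured from simulations [5, 6], and an instability has been reported in one regime [7]. We know of no published proof for strongly interacting recurrent dynamics.

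Here we give one for systems in a steady state, which is the natural regime of a recurrent process. Imagine revealing the observations, and then the hidden trajectories, in chronological order. We show that BP can lose optimality only if its knowledge jumps at some instant of this procedure. In a steady state, slightly more data is no more useful than the same data shifted slightly in time. Time shifts are continuous, so there is no jump. The argument uses no contraction, monotonicity or detailed balance, and it needs no description of the stationary measure.

We now specify the models. Let $G=(V,E)$ have $N$ nodes and degrees at most $z$, with $z\ge2$. Nodes and directed edges may carry types from a fixed finite set. Node $i$ has a state $x_i^t$ taking $q$ values, with $t\in[0,\infty)$. Two kinds of events occur:

$$
x_i\to a\ \text{ at rate } w_i(a|\boldsymbol x),\qquad i\text{ emits the report } y\in\mathcal Y\ \text{ at rate } r_i(y|\boldsymbol x). \tag{1}
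$$

The alphabet $\mathcal Y$ is finite, and reports do not change the state. Both rates are fixed functions of the states and types in the star formed by $i$ and its neighbors $\partial i$, up to isomorphism. They may vanish, and they are bounded by some $\Lambda\ge1$. The observer knows the graph and the rates, and sees the reports with their times.

Reports are **informative** if each indicator $\mathbb 1[x_i=a]$ is a linear combination of a constant and the functions $r_i(y|\cdot)$. For two states, any test whose outcome law depends on the state is informative, however noisy or rare it is.

A sequence of graphs $G_N$ is **thin** if:

- **(G1)** for each $R$, only $o(N)$ nodes have a cycle in their ball $B_R(i)$ of radius $R$;
- **(G2)** for each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every set $U$ of at most $\delta N$ nodes spans at most $(1+\varepsilon)|U|$ edges.

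Random graphs with prescribed degrees in $\{1,\dots,z\}$ are thin with high probability (Supplementary Information, Sec. II).

A *pattern* $g_i(\boldsymbol x)$ is a function of the isomorphism class of a ball of fixed radius around $i$, including types and states. If $\mathcal L$ is the generator of the dynamics, the average of the pattern drifts at rate

$$
\psi_g(\boldsymbol x)=\frac1N\sum_i(\mathcal Lg_i)(\boldsymbol x). \tag{2}
$$

A sequence of configurations $\xi_N$ is **steady** if $\psi_g(\xi_N)\to0$ for every pattern. This condition concerns macroscopic statistics only, so it allows metastable states such as an endemic infection.

### Related work

*Local filters.* Rebeschini and van Handel [8] obtained dimension-free guarantees for local particle filters under weak interaction; see also [9]. El Alaoui and Montanari [10] proved that, with a little side information, local estimation is optimal on amenable graphs such as lattices. They also showed that it can fail on random regular graphs.

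*Spatial coupling.* Hard phases can be removed from codes and compressed sensing by arranging the measurements along a line with a known boundary [11, 12]. Proofs often compare a profile of messages with its translate [13, 14]. That idea is the closest antecedent of ours, with physical time playing the role of the line. Those proofs analyze a density or state evolution for a designed random ensemble. Here the hidden variables interact, the graph is fixed, and the initial state may have arbitrary correlations.

*Entropy methods.* Integrating local estimation errors along a path of growing information is the Maxwell construction of [15]. Node-minus-edge entropies on trees appear in [16, 17]. Our bound on the value of occasional full observations is the chain-rule argument used in [18]. Matrix-product messages for steady states without observations were introduced in [19].

| | Hidden variables | Main restriction | Status |
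|---|---|---|---|
| Local filters [8, 9] | dynamic | weak interaction | proved |
| Local estimation [10] | static, independent | amenable graphs | proved |
| Spatial coupling [11–14] | static | designed measurements | proved for specific ensembles |
| BP for epidemics [2, 5, 6] | dynamic, interacting | tree-like graphs | numerical |
| This work | dynamic, interacting | thin graphs, continuous time, known steady start | proved |

Table I. Guarantees for local Bayesian inference.

### Belief Propagation on trajectories

Fix an initial state $\xi$ and a horizon $T$. Under the *reference rule* a node ignores its neighbors: it jumps to each other state at rate 1 and emits each report at rate 1. Let $Q_i$ be the resulting law at node $i$, started from $\xi_i$. The true law $P$ has density $\prod_if_i$ with respect to $\prod_iQ_i$, where $f_i=W_i\phi_i$ and

$$
\begin{aligned}
W_i&=e^{\int_0^T\sum_{a\ne x_i^t}[1-w_i(a|\boldsymbol x^t)]dt}\prod_{\text{jump times }t\text{ of }i}w_i(x_i^t|\boldsymbol x^{t-}),\\
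\phi_i&=e^{\int_0^T\sum_y[1-r_i(y|\boldsymbol x^t)]dt}\prod_{\text{reports }(t,y)\text{ of }i}r_i(y|\boldsymbol x^t).
\end{aligned} \tag{3}
$$

Write $\overline x_i$ for a trajectory. The posterior is the reweighted dynamics $Z^{-1}\prod_iW_i\phi_i\,Q_i(d\overline x_i)$, where $Z$ is the likelihood of the reports. The continuous-time form of the BP update in [2] is

$$
m_{i\to j}(\overline x_i,\overline x_j)\leftarrow\int W_i\phi_i\prod_{k\in\partial i\setminus j}m_{k\to i}(\overline x_k,\overline x_i)\,Q_k(d\overline x_k). \tag{4}
$$

The belief at $i$ has density proportional to the same integral with the product taken over all of $\partial i$.

We start from constant messages, run $R$ parallel iterations with $\phi\equiv1$, and then run $R$ iterations with the data. Let $b_i(t|T)$ be the resulting distribution of $x_i^t$, chosen arbitrarily if the normalization vanishes. Let $p_i(t|T)$ be the exact posterior given $\xi$ and all reports in $[0,T]$. The quantity of interest is

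$$
\Delta_N^R(t|T)=\frac1N\sum_iE\,\|b_i(t|T)-p_i(t|T)\|^2, \tag{5}
$$

with the Euclidean norm.

## Results

### Tracking from a known steady state

**Theorem 1.** *Let the graphs be thin, the reports informative, and the initial configurations known and steady. Then for every $T>0$,*

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\Delta_N^R(T|T)=0.
$$

Thus no estimator of the present state, whatever its running time, has asymptotically smaller mean-square error than BP. There is no exceptional set of rates, so critical points and regions of phase coexistence are included.

The same method gives the likelihood and the past states.

**Theorem 2.** *Assume in addition that the neighborhood of a uniformly chosen node, with its types and initial states, converges in law at every radius. Fix $T>0$.*

*(a) The expected log-likelihood $N^{-1}E\log Z$ converges to the Bethe value (10). The minimal mean-square error for the state at time $T$ converges to that at the root of the limit tree.*

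*(b) Multiply all report rates by $c>0$. For all but countably many $c$,*

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\int_0^T\Delta_N^R(t|T)\,dt=0.
$$

### Arbitrarily long times

Now let the initial state have any law, and let the horizon be $nL$, where $n=n_N$ may grow arbitrarily fast. A *census*, meaning one exact test of every node, is taken at times $0,L,2L,\dots$ At time $t$ we run BP from the latest census and call its present-time belief $b_i(t)$.

We compare it with the exact filter $\pi_i(t)$. This is the law of $x_i^t$ given all reports since time zero and **no** census. Call the process *steady on average* if, for every pattern,

$$
\frac1n\sum_{j=0}^{n-1}E|\psi_g(\boldsymbol x^{jL})|\longrightarrow0. \tag{6}
$$

**Theorem 3.** *Let the graphs be thin, the reports informative, and the process steady on average. Then*

$$
\limsup_{R\to\infty}\limsup_{N\to\infty}\frac1{nLN}\int_0^{nL}\sum_iE\|b_i(t)-\pi_i(t)\|^2dt\le\frac CL,
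$$

*where $C$ depends only on $q$ and the report rates.*

The censuses cost $1/L$ tests per node and unit time, and for large $L$ they barely change the optimal estimate. They nevertheless make that estimate computable. At any fixed accuracy, BP can be run on a time grid, with matrix-product messages whose bond dimension is independent of $N$ and $n$. The total cost is $O(Nn)$ (Supplementary Information, Sec. VII).

### Epidemics and kinetic Ising

For two central examples, condition (6) is automatic.

**Proposition 1.** *Fix $L>0$ and let $n_N\to\infty$. From any initial law, the following processes are steady on average.*

*(a) Any dynamics (1) that satisfies detailed balance for a probability measure $\mu$ with $\min_{\boldsymbol x}\mu(\boldsymbol x)\ge e^{-CN}$.*

*(b) SIS with constant transmission and recovery rates $\lambda,\rho>0$, on thin $z$-regular graphs.*

Case (a) contains Glauber dynamics at every positive temperature, with couplings and fields taken from a finite set. Theorem 3 therefore applies to ferromagnets, random-field models and spin glasses, even if they never equilibrate during the observation. Case (b) holds below, at and above the epidemic threshold. For SIRS we do not prove (6), and the theorems apply whenever its local statistics are steady.

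### The role of the assumptions

Call an estimator *local* if it uses only the reports within a bounded distance of the node to be estimated.

**Proposition 2.** *In each setting below there is a model with informative tests on thin graphs for which all local estimators stay at mean-square distance at least a fixed positive constant from the posterior, as $N\to\infty$:*

*(i) continuous time, with a steady but undisclosed initial state;*

*(ii) continuous time, with a known initial state that is not steady;*

*(iii) discrete time, with a known initial state drawn from the stationary law.*

## Discussion

On thin graphs, inference about a steady continuous-time dynamics can be difficult to start. Once the state is known at one instant, however, BP tracks it optimally over any fixed horizon, whatever the interaction. This gives a rigorous basis for using the equations of [2] in this regime. It also suggests a testing policy: a small part of the budget, spent on simultaneous tests, makes the rest of the data fully usable.

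Steadiness enters the proof only through Lemma 3, which excludes jumps. For other locally convergent initial states, the absence of jumps still implies the Bethe formula and the time-averaged optimality statement (17).

The results have limits. We give no rate for the number of iterations, and the errors are averages over nodes. We take $N\to\infty$ first, so we do not prove that BP converges on a fixed graph. The bond dimension we guarantee is a large constant, and we do not analyze singular-value truncation. Unbounded degrees, including untruncated Erdős–Rényi graphs, are not treated. We also do not know whether a single census suffices for an unbounded horizon at linear cost.

## Materials and methods

Constants $C$ may depend on the model and on $T$, but not on $N$. The *history* of a node is its trajectory together with its reports.

### Locality and the limit tree

**Lemma 1.** *(a) If two systems have the same graph, rules and initial state within distance $R+m$ of $i$, the laws of their histories in $B_R(i)$ differ by at most $z^{R+1}(CT)^m/m!$ in total variation.*

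*(b) Let $A\in[0,1]$, and let $h,h'\in[0,1]$ be its conditional expectations given a variable $Y$ under laws $P,P'$. Then $E_P|h-h'|\le2\|P-P'\|_{TV}$.*

*Proof.* Drive both systems with the same marked Poisson clocks, of rate $(q+|\mathcal Y|)\Lambda$ at each node. A disagreement in $B_R(i)$ requires a path of $m$ distinct nodes whose clocks ring in order. A union bound over paths gives (a). For (b), the variable $\operatorname{sign}(h-h')(A-h')$ has mean $E_P|h-h'|$ under $P$ and mean zero under $P'$. ∎

The same construction defines the dynamics on infinite graphs of bounded degree.

Suppose $B_{2R+1}(i)$ is a tree. Unrolling (4) shows that $b_i$ is the posterior given the reports in $B_R(i)$, in the system where nodes at distance $2R+1$ follow the reference rule. Let $p_i^R$ be the true posterior given those reports. Lemma 1 with $m=R$, together with (G1), gives

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1N\sum_iE\|b_i(t|T)-p_i^R(t|T)\|^2=0, \tag{7}
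$$

uniformly in the initial state and in bounded times. It remains to show that distant reports add almost nothing.

Call a graph with its types and initial state an *environment*. Rooted environments form a compact space under local convergence. Until stated otherwise, we work along a subsequence on which the environment seen from a uniform node converges in law to $(\mathbb T,o,\xi)$. By (G1), $\mathbb T$ is a tree. We write $\langle\cdot\rangle$ for the average over this limit. It satisfies the mass-transport identity [20]

$$
\Big\langle\sum_{j\in\partial o}a(o,j)\Big\rangle=\Big\langle\sum_{j\in\partial o}a(j,o)\Big\rangle \tag{8}
$$

for every nonnegative measurable function $a$ of the environment with a marked directed edge.

The next lemma is proved in Supplementary Information, Sec. II.

**Lemma 2.** *(a) If the initial states are steady, the law of $(\mathbb T,o,\boldsymbol x^t)$ does not depend on $t$.*

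*(b) Let $\varepsilon,\delta$ be as in (G2). Select a set of edges of $\mathbb T$ by a measurable, isomorphism-invariant rule, and let $d_o$ be the number of selected edges at $o$. If $u=\langle\mathbb 1[d_o>0]\rangle<\delta$, then $\frac12\langle d_o\rangle\le(1+\varepsilon)u$.*

### Revealing the history

Split $\mathcal Y$ into two classes. The second is needed only for Theorem 2(b) and is otherwise empty. As $\theta$ runs over $[0,3T]$, reveal the following at all nodes, in chronological order:

1. during $[0,T]$, the reports of the first class;
2. during $[T,2T]$, the reports of the second class;
3. during $[2T,3T]$, the trajectories.

Let $\mathcal F_U(\theta)$ be the σ-field of what has been revealed in a set $U$ of nodes. We omit $U$ when it is the whole graph.

**Lemma 3 (no jumps).** *Let the initial states be steady and fix $\theta$. For almost every limit environment, $\mathcal F(\theta-)$, $\mathcal F(\theta)$ and $\mathcal F(\theta+)$ agree up to $P$-null sets.*

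*Proof.* The first two agree because almost surely no event occurs at a given time.

For the right limit, extend the process to all positive times. Name the nodes by ordering the children of each node uniformly at random. Lemma 2(a) continues to hold for the named tree.

The field $\mathcal F(\theta)$ is generated by the two classes of reports up to times $t_1,t_2$ and the trajectories up to a time $t_3$. Let $\mathcal G_h$ be generated by the same three kinds of data up to $t_1+h$, $t_2+h$ and $t_3+h$. Then $\mathcal G_0=\mathcal F(\theta)$ and $\mathcal F(\theta+h)\subset\mathcal G_h$.

Let $A$ be the indicator of an event involving finitely many nodes, through their states at finitely many rational times and their report counts in finitely many rational intervals. Let $A_h$ be its forward time shift by $h$. Use the $L^2$ norm averaged over both the dynamics and the environment. Since the rates are bounded, $\|A_h-A\|\to0$.

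The field $\mathcal G_h$ consists of the entire history up to time $h$, together with the shift of $\mathcal G_0$. By the Markov property, $E[A_h|\mathcal G_h]$ is therefore $E[A|\mathcal G_0]$ computed for the process restarted from $\boldsymbol x^h$. Lemma 2(a) gives

$$
\|E[A_h|\mathcal G_h]\|=\|E[A|\mathcal G_0]\|.
$$

Consequently

$$
\|E[A|\mathcal G_h]-E[A|\mathcal G_0]\|^2=\|E[A|\mathcal G_h]\|^2-\|E[A|\mathcal G_0]\|^2\longrightarrow0.
$$

There are countably many such $A$, and they span a dense subspace of $L^2(P)$. Hence $\bigcap_{h>0}\mathcal G_h=\mathcal G_0$ up to null sets, for almost every environment. ∎

### Bethe Free Energy

Fix a tree environment. For a finite set $U$, let $P^U$ be the law in which the nodes of $U$ follow the reference rule. Then

$$
\frac{dP}{dP^U}=\prod_{i\in U}f_i.
$$

On a finite tree this follows from (3). Moreover $f_i\le e^{CT}\Lambda^{n_i}$, where the number $n_i$ of events at $i\in U$ is Poisson under $P^U$. The density is thus bounded in $L^2(P^U)$ by a constant depending on $|U|$. The identity extends to infinite trees by truncation and Lemma 1.

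Removing an edge $ij$ leaves two branches. Denote the one containing $i$ by $i\to j$, and let $Q_{i\to j}$ be its law when $i$ follows the reference rule. Such a node screens its branch from the rest of the tree, so

$$
P^{\{i,j\}}=Q_{i\to j}\otimes Q_{j\to i},\qquad P^{\{i\}\cup\partial i}=Q_i\otimes\bigotimes_{j\in\partial i}Q_{j\to i}.
$$

Let $D_{ij}(\theta)$ and $D_i(\theta)$ be the relative entropies of $P$ with respect to these two product laws, restricted to $\mathcal F(\theta)$. Both are at most $C$. Define

$$
\mathcal B(\theta)=\Big\langle D_o(\theta)-\frac12\sum_{j\in\partial o}D_{oj}(\theta)\Big\rangle. \tag{9}
$$

Let $z_{ij}$ and $z_i$ be the corresponding likelihood ratios of all the reports. On a finite tree these are the usual edge and node normalizations of BP, for suitably normalized messages. The Bethe value in Theorem 2 is

$$
\mathcal B(2T)=\Big\langle E\Big[\log z_o-\frac12\sum_{j\in\partial o}\log z_{oj}\Big]\Big\rangle. \tag{10}
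$$

The two endpoints are explicit. By (8),

$$
\mathcal B(0)=0,\qquad\mathcal B(3T)=\langle E\log f_o\rangle. \tag{11}
$$

### The increments are local

Divide $[0,3T]$ into steps with endpoints $\theta_k=kT2^{-\ell}$. The data revealed before step $k$ are *old*, and those revealed during it are *new*.

For a node $i$, let $\kappa_i^k$ be the expected relative entropy between two laws of its new data. The first is the law under $P$ given all old data. The second is the law under $Q_i$ given its own old data. Define $\kappa_{i\to j}^k$ in the same way for a branch, using $Q_{i\to j}$. We also need two mutual informations, both under $P$ and conditional on all old data:

- $I_{ij}^k$, between the new data on the two sides of the edge $ij$;
- $J_i^k$, between the new data at $i$ and the new data elsewhere.

Relative entropy with respect to a product law equals the sum of the marginal relative entropies plus the total correlation. For parts $Y_1,\dots,Y_m$, the total correlation is $\sum_{a\ge2}I(Y_a;Y_1,\dots,Y_{a-1})$. Each term is at most the mutual information between $Y_a$ and all the other parts, and we may choose which part comes first. Applying this conditionally on the old data gives

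$$
\begin{aligned}
D_{ij}(\theta_k)-D_{ij}(\theta_{k-1})&=\kappa_{i\to j}^k+\kappa_{j\to i}^k+I_{ij}^k,\\
D_i(\theta_k)-D_i(\theta_{k-1})&\le\kappa_i^k+J_i^k+\sum_{j\in\partial i}\big(\kappa_{j\to i}^k+I_{ij}^k\big)-M_i^k,
\end{aligned}
$$

where $M_i^k=\max_{j\in\partial i}I_{ij}^k$, taken as zero for an isolated node. The first line shows that $\sum_kI_{ij}^k\le C$. The analogous identity for $i$ and its complement gives $\sum_kJ_i^k\le C$.

In (9) the branch terms cancel by (8), leaving

$$
\mathcal B(\theta_k)-\mathcal B(\theta_{k-1})\le\langle\kappa_o^k\rangle+\langle J_o^k\rangle+\Big\langle\frac12\sum_{j\in\partial o}I_{oj}^k-M_o^k\Big\rangle. \tag{12}
$$

The last two terms come from information that arrives from several directions in the same step. We control them with the following estimate, proved in Supplementary Information, Sec. I.

**Lemma 4.** *Let $P$ have a square-integrable density with respect to $Q_1\otimes Q_2$, on a product of standard Borel spaces, and let $\varepsilon>0$. There are a constant $K$ and indicator vectors $\mathbf u,\mathbf v$ of finite partitions of the two factors with the following property. For any finite filtrations $(\mathcal A_k)$ and $(\mathcal A'_k)$ of the factors,*

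$$
I_P(\mathcal A_k;\mathcal A'_k\mid\mathcal A_{k-1}\vee\mathcal A'_{k-1})\le\varepsilon_k+K\alpha_k\alpha'_k,\qquad\varepsilon_k\ge0,\quad\sum_k\varepsilon_k\le\varepsilon.
$$

*Here $\alpha_k$ and $\alpha'_k$ are the mean-square increments of the martingales $E_{Q_1}[\mathbf u|\mathcal A_k]$ and $E_{Q_2}[\mathbf v|\mathcal A'_k]$. In particular $\sum_k\alpha_k\le1$ and $\sum_k\alpha'_k\le1$.*

**Lemma 5.** *For thin graphs and steady initial states,*

$$
\lim_{\ell\to\infty}\sum_k\big[\mathcal B(\theta_k)-\mathcal B(\theta_{k-1})-\langle\kappa_o^k\rangle\big]_+=0.
$$

*Proof. Step 1: the node term.* Apply Lemma 4 to $o$ and its complement. Under $Q_o$, the filtration $\mathcal F_o(\theta)$ reveals finitely many independent Poisson processes, so its square-integrable martingales are continuous in $L^2$. Hence $\max_k\alpha_k\to0$. Since $\sum_kJ_o^k\le\varepsilon+K\max_k\alpha_k$, dominated convergence gives $\sum_k\langle J_o^k\rangle\to0$.

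*Step 2: small edge terms.* Apply Lemma 4 to the two sides of an edge. For $\eta>0$ and every mesh,

$$
\sum_k\min(I_{ij}^k,\eta)\le\varepsilon+\sqrt{K\eta}\sum_k\sqrt{\alpha_k\alpha'_k}\le\varepsilon+\sqrt{K\eta}.
$$

The constant $K$ depends on the environment, but the left side is at most $C$. Dominated convergence gives

$$
\lim_{\eta\to0}\sup_\ell\sum_k\langle\min(M_o^k,\eta)\rangle=0. \tag{13}
$$

*Step 3: large edge terms are rare in each step.* We claim that

$$
\lim_{\ell\to\infty}\max_k\langle M_o^k\rangle=0. \tag{14}
$$

Let $D(s,s')$ be the relative entropy of $P$ with respect to $P^{\{i,j\}}$ on $\mathcal F_{i\to j}(s)\vee\mathcal F_{j\to i}(s')$. Its mixed difference over any rectangle is a conditional mutual information, and is therefore nonnegative. The mixed difference over $[\theta_{k-1},\theta_k]^2$ is $I_{ij}^k$. It can only increase when the square is enlarged.

Fix $\theta$ and shrink the square $[\theta-h,\theta+h]^2$, clipped to $[0,3T]^2$. On each factor the conditional expectations converge strongly in $L^2$, by forward or reverse martingale convergence, and so do their tensor products. The four restricted densities therefore converge in $L^2$, and their entropies converge. The limiting mixed difference is

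$$
I_P\big(\mathcal F_{i\to j}(\theta+);\mathcal F_{j\to i}(\theta+)\mid\mathcal F(\theta-)\big).
$$

It vanishes for almost every environment by Lemma 3. Since all these quantities are bounded, their averages also tend to zero. If (14) failed, a sequence of offending steps would accumulate at some $\theta$, contradicting this.

*Step 4: rare edges almost form a forest.* Let $d_o(s)$ count the edges at $o$ with $I_{oj}^k>s$, and let $u(s)=\langle\mathbb 1[M_o^k>s]\rangle$. The last term of (12) equals

$$
\int_0^\infty\Big(\frac12\langle d_o(s)\rangle-u(s)\Big)ds.
$$

Fix $\varepsilon$, its $\delta$ from (G2), and $\eta>0$. By (14), for large $\ell$ we have $u(s)<\delta$ for all $s\ge\eta$ and all $k$. For these $s$, Lemma 2(b) bounds the integrand by $\varepsilon u(s)$. For $s<\eta$ we bound it by $zu(s)/2$. The integral is thus at most

$$
\varepsilon\langle M_o^k\rangle+\frac z2\langle\min(M_o^k,\eta)\rangle.
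$$

Sum over $k$, using $\sum_kM_o^k\le C$, Step 1 and (13). The lemma follows by letting $\ell\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. ∎

### Thermodynamic limit

On $G_N$, let $S_N(\theta)$ be $1/N$ times the relative entropy of $P$ with respect to $\prod_iQ_i$ on $\mathcal F(\theta)$. In particular, $S_N(2T)=N^{-1}E\log Z$. Total correlation is nonnegative, so

$$
S_N(\theta_k)-S_N(\theta_{k-1})\ge\frac1N\sum_i\kappa_i^k.
$$

The quantity $\kappa_i^k$ is the supremum over $R$ of its version with the old data restricted to $B_R(i)$. Each such version is a relative entropy between two laws which, by Lemma 1, vary continuously in total variation with the rooted environment. Hence $\kappa_i^k$ is lower semicontinuous, and

$$
\liminf_N\frac1N\sum_i\kappa_i^k\ge\langle\kappa_o^k\rangle.
$$

Summing over steps and applying Lemma 5 gives

$$
\liminf_NS_N(2T)\ge\mathcal B(2T),\qquad\liminf_N\,[S_N(3T)-S_N(2T)]\ge\mathcal B(3T)-\mathcal B(2T).
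$$

Put $\Phi(r)=r\log r-r+1$. From (3),

$$
E\log f_i=\int_0^TE\Big[\sum_{a\ne x_i^t}\Phi\big(w_i(a|\boldsymbol x^t)\big)+\sum_y\Phi\big(r_i(y|\boldsymbol x^t)\big)\Big]dt.
$$

This is a bounded continuous function of the environment. By (11), $S_N(3T)=N^{-1}\sum_iE\log f_i$ converges to $\mathcal B(3T)$. Neither of the two inequalities can therefore have any slack, and

$$
\lim_NS_N(2T)=\mathcal B(2T). \tag{15}
$$

This is the first assertion of Theorem 2(a).

### From entropies to marginals

We use the likelihood formula for point processes [21]. Suppose finitely many counting processes, without common jumps, have bounded intensities $\hat r_y(t)$ with respect to their own history and an initial σ-field. Their conditional relative entropy over an interval, with respect to independent unit-rate Poisson processes, is

$$
\int\sum_yE\,\Phi(\hat r_y(t))\,dt. \tag{16}
$$

Passing to a smaller filtration replaces an intensity by its conditional expectation.

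For $\theta<2T$, let $t$ be the physical time being revealed, and let $y$ range over the class being revealed. Given the trajectories, all report processes are independent Poisson processes. In both report stages the intensity is therefore

$$
\hat r_{i,y}(\theta)=E[r_i(y|\boldsymbol x^t)\mid\mathcal F(\theta)].
$$

Let $\hat r_{i,y}^R$ use only $\mathcal F_{B_R(i)}(\theta)$. Set $H_N(\theta)=N^{-1}\sum_{i,y}E\Phi(\hat r_{i,y})$, and let $H(\theta)$ be the corresponding average at the root of the limit tree. Define $H_N^R$ and $H^R$ likewise from $\hat r^R$.

By (16), $S_N(2T)=\int_0^{2T}H_N$. On the tree, (16) and Jensen's inequality give $\langle\kappa_o^k\rangle\le\int_{\theta_{k-1}}^{\theta_k}H$ for every step in $[0,2T]$. Lemma 5 and (15) then yield

$$
\lim_N\int_0^{2T}H_N=\mathcal B(2T)\le\int_0^{2T}H.
$$

Lemma 1 gives $H_N^R\to H^R$ as $N\to\infty$, and martingale convergence gives $H^R\to H$ as $R\to\infty$. Since $\Phi''\ge1/\Lambda$ on $(0,\Lambda]$,

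$$
\frac1N\sum_{i,y}E(\hat r_{i,y}-\hat r_{i,y}^R)^2\le2\Lambda\,(H_N-H_N^R).
$$

The integral of the left side over $[0,2T]$ thus vanishes as $N\to\infty$ and then $R\to\infty$.

Let $e_N(\theta)$ be the minimal mean-square error for the indicator vector of $x_i^t$ given $\mathcal F(\theta)$, averaged over $i$. Define $e_N^R$, $e$ and $e^R$ as above. As before, $e_N^R\to e^R\to e$. The difference $e_N^R-e_N$ is the mean-square distance between the local and the global posterior. If the class revealed in a stage is informative, these posteriors are fixed affine functions of the intensities. Therefore

$$
\lim_N\int_{\text{stage}}|e_N(\theta)-e(\theta)|\,d\theta=0. \tag{17}
$$

*Proof of Theorem 1 and the rest of Theorem 2(a).* Put all reports in the first class, and run the construction with horizon $T+1$. Reusing the estimate made at time $T$ gives $e_N(T+h)\le e_N(T)+Ch$. By (17),

$$
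\liminf_Ne_N(T)\ge\frac1h\int_T^{T+h}e(\theta)\,d\theta-Ch.
$$

Lemma 3 and the bound on the rates make $e$ right-continuous at $T$, so $\liminf_Ne_N(T)\ge e(T)$. Conversely, $e_N\le e_N^R$ gives $\limsup_Ne_N(T)\le e(T)$. This completes Theorem 2(a). It also shows that the gap $\gamma_N^R=e_N^R(T)-e_N(T)$ satisfies

$$
\lim_R\limsup_N\gamma_N^R=0. \tag{18}
$$

Finally we drop the assumption of local convergence. If (18) failed, there would be $\varepsilon>0$ and $N_R\to\infty$ with $\gamma_{N_R}^R>\varepsilon$. The gap is nonincreasing in $R$, so a locally convergent subsequence of these environments would violate (18). Thus (18) holds for every steady sequence. Together with (7), it proves Theorem 1. ∎

---

# Supplementary information

## I. Proof of Lemma 4

Write $Q=Q_1\otimes Q_2$ and $F=dP/dQ$. Average $F$ over the cells of a fine product partition and mix the result with a small positive constant. By martingale convergence this gives a probability density

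$$
F'=\mathbf u^{\mathsf T}A\mathbf v,\qquad D(P\|P')\le\varepsilon/4,
$$

where $P'=F'Q$ and $A$ is a finite matrix with strictly positive entries.

Let $\mathbf u_k,\mathbf v_k$ be the two martingales in the statement. They are probability vectors, so $F'_{k,l}=\mathbf u_k^{\mathsf T}A\mathbf v_l$ lies between the smallest and the largest entry of $A$.

Condition on $\mathcal H=\mathcal A_{k-1}\vee\mathcal A'_{k-1}$. Let $p$ and $p'$ be the conditional densities of the new data under $P$ and $P'$, with respect to $Q$. Let $p^\times$ be the product of the two marginals of $p'$:

$$
p'=\frac{F'_{k,k}}{F'_{k-1,k-1}},\qquad p^\times=\frac{F'_{k,k-1}F'_{k-1,k}}{(F'_{k-1,k-1})^2}.
$$

Put $d_k=E_P\log(p/p')\ge0$. The chain rule gives $\sum_kd_k\le\varepsilon/4$.

The conditional mutual information $I_k$ is the smallest relative entropy to a conditional product law. Using this and $\log s\le s-1$,

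$$
I_k\le E_P\log\frac p{p^\times}=2d_k+E_P\log\frac{(p')^2}{p\,p^\times}\le2d_k+E_P\,E_Q\Big[\frac{(p'-p^\times)^2}{p^\times}\,\Big|\,\mathcal H\Big]. \tag{S1}
$$

Let $\delta\mathbf u=\mathbf u_k-\mathbf u_{k-1}$, and define $\delta\mathbf v$ similarly. The numerator of $p'-p^\times$ is

$$
(\delta\mathbf u^{\mathsf T}A\,\delta\mathbf v)\,F'_{k-1,k-1}-(\delta\mathbf u^{\mathsf T}A\mathbf v_{k-1})(\mathbf u_{k-1}^{\mathsf T}A\,\delta\mathbf v),
$$

which is bilinear in the two increments. The increments are conditionally independent under $Q$. Hence (S1) gives

$$
I_k\le2d_k+C_A\,E_P[a_ka'_k],
$$

where $C_A$ depends only on $A$, and

$$
a_k=E_{Q_1}[\|\delta\mathbf u\|^2\mid\mathcal A_{k-1}]\le1,\qquad a'_k=E_{Q_2}[\|\delta\mathbf v\|^2\mid\mathcal A'_{k-1}]\le1.
$$

For any $K_0>0$, splitting according to the size of $F$ gives

$$
E_P[a_ka'_k]\le K_0\,\alpha_k\alpha'_k+E_Q\big[F\,\mathbb 1[F>K_0]\,a_k\big].
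$$

Orthogonality of martingale increments gives $E_{Q_1}[\sum_{l\ge k}a_l\mid\mathcal A_{k-1}]\le1$. It follows that $E_{Q_1}(\sum_ka_k)^2\le2\sum_k\alpha_k\le2$. By Cauchy–Schwarz, the last terms above sum to at most $\sqrt2\,\|F\mathbb 1[F>K_0]\|_2$.

Choose $K_0$ so that this is at most $\varepsilon/(2C_A)$. The lemma follows with $K=C_AK_0$. ∎

## II. Thin graphs and their limits

*Random graphs.* Consider the configuration model with degrees in $\{1,\dots,z\}$. The expected number of cycles of each fixed length is bounded, which gives (G1).

For (G2), take a set of $s\le N/(4z)$ nodes and pair its half-edges one at a time. There are at most $zs$ pairings, and each stays inside the set with conditional probability at most $2zs/N$. The expected number of sets of size $s$ spanning more than $(1+\varepsilon)s$ edges is therefore at most

$$
(eN/s)^s\,2^{zs}\,(2zs/N)^{(1+\varepsilon)s}=\big[C(s/N)^\varepsilon\big]^s.
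$$

For small $\delta$, the sum over $1\le s\le\delta N$ tends to zero. Conditioning on a simple graph costs only a constant factor. Bipartite biregular graphs are treated in the same way.

A diagonal argument gives sets of graphs, of probability tending to one, from which every sequence is thin. The subsequence arguments proving Theorems 1 and 3 allow $G_N$ to range over these sets. Both theorems therefore hold uniformly over them.

*Proof of Lemma 2(a).* Since $\mathcal Lg$ is itself a pattern, steadiness gives $\langle\mathcal Lg\rangle=0$ for every pattern $g$.

Let $\mathcal L_m$ be the generator in which only nodes within distance $m$ of the root move. Then $g_{t,m}=e^{t\mathcal L_m}g$ is a pattern, so

$$
\frac d{dt}\langle g_{t,m}\rangle=\langle(\mathcal L_m-\mathcal L)g_{t,m}\rangle.
$$

For large $m$, only the at most $z^{m+1}$ nodes at distance $m+1$ contribute to the right side. By Lemma 1, the effect of each decays faster than exponentially in $m$, uniformly for bounded $t$. Letting $m\to\infty$ shows that $\langle Eg(\boldsymbol x^t)\rangle$ is constant. Patterns determine the law. ∎

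*Proof of Lemma 2(b).* Suppose first that the rule depends on a bounded neighborhood of the edge. Apply it to $G_N$. The selected edges touch $(u+o(1))N$ nodes, and there are $(\frac12\langle d_o\rangle+o(1))N$ of them. Condition (G2) gives the inequality.

For a general rule, select an edge when its conditional probability of selection, given its radius-$m$ neighborhood, exceeds $1/2$. This rule is symmetric by (8). By martingale convergence, the expected number of edges at $o$ on which it differs from the original rule tends to zero. The inequality passes to the limit. ∎

## III. Past states: proof of Theorem 2(b)

Multiply the report rates by $c$. Let $s_N(c)$ be the minimal mean-square error for $x_i^t$ given all reports in $[0,T]$, averaged over nodes and integrated over $t\in[0,T]$. Let $s(c)$ be its value on the limit tree. Reports at a lower rate can be obtained by thinning, so $s$ is nonincreasing.

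Fix $c'>c$. Give the first class the rates $cr_i$. Give the second class the rates $(c'-c)r_i$, on a copy of the alphabet. Both classes are informative.

At $\theta=T+t$, the revealed data include all first-class reports. They are also contained in the full set of reports, which is equivalent to one class with rates $c'r_i$, because the class labels are independent coin flips. Equation (17) for the second stage gives

$$
\liminf_Ns_N(c)\ge\lim_N\int_T^{2T}e_N=\int_T^{2T}e\ge s(c').
$$

At every continuity point of $s$ we obtain $\liminf_Ns_N(c)\ge s(c)$. A monotone function has at most countably many other points.

The integrated error of the local posterior $p_i^R$ tends to $s(c)$ as $N\to\infty$ and then $R\to\infty$. Its excess over $s_N(c)$ is its integrated mean-square distance from the exact posterior. This excess therefore vanishes, and (7) completes the proof. ∎

## IV. Long times: proof of Theorem 3

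*A uniform radius.* Enumerate the indicators of all ball types as $g_1,g_2,\dots$ For a known initial state $\xi$, let

$$
\Gamma_N^R(\xi)=\frac1{LN}\int_0^L\sum_iE\|p_i^R(t|t)-p_i(t|t)\|^2dt.
$$

This is bounded and nonincreasing in $R$. For every $\varepsilon>0$ there is $m$ such that

$$
N\ge m\ \text{ and }\ \max_{l\le m}|\psi_{g_l}(\xi)|\le1/m\quad\Longrightarrow\quad\Gamma_N^m(\xi)\le\varepsilon. \tag{S2}
$$

Otherwise the counterexamples for $m=1,2,\dots$ would form a steady sequence. This would contradict (18), integrated over the horizon by dominated convergence.

For $t\in[jL,(j+1)L)$, let $\pi_i^+(t)$ be the posterior given $\boldsymbol x^{jL}$ and all reports up to $t$. By the Markov property, it is the exact filter started from the known state $\boldsymbol x^{jL}$. By (6), the hypothesis of (S2) fails for a vanishing expected fraction of the windows. Together with (7), this shows that the averaged squared distance between $b_i(t)$ and $\pi_i^+(t)$ vanishes as $N\to\infty$ and then $R\to\infty$.

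*The value of a census.* Let $\hat r^+$ and $\hat r$ be the report intensities with and without conditioning on $\boldsymbol x^{jL}$. Write $O$ for the reports. Subtracting two instances of (16) gives

$$
\int_{jL}^{(j+1)L}\sum_{i,y}E\big[\Phi(\hat r_{i,y}^+)-\Phi(\hat r_{i,y})\big]dt=I\big(\boldsymbol x^{jL};O_{(jL,(j+1)L]}\mid O_{[0,jL]}\big)\le N\log q.
$$

Strong convexity of $\Phi$ and informativeness give

$$
\int_{jL}^{(j+1)L}\sum_iE\|\pi_i^+(t)-\pi_i(t)\|^2dt\le CN,
$$

where $C$ depends only on $q$ and the report rates. Summing over the $n$ windows proves the theorem. ∎

## V. Steadiness on average: proof of Proposition 1

*(a) Detailed balance.* We use entropy production, as in [22]. Fix a pattern and put $A=\sum_ig_i$ and $\psi=\mathcal LA/N$. A single jump changes $A$ by at most $C$ and $\psi$ by at most $C/N$. Also $|\psi|\le C$.

Write the law at time $t$ as $u\mu$. Let $c(\boldsymbol x,\boldsymbol x')$ be $\mu(\boldsymbol x)$ times the jump rate from $\boldsymbol x$ to $\boldsymbol x'$, which is symmetric by detailed balance. Let $\nabla$ denote the difference across a jump, and set $\mathcal E_t=\sum c\,(\nabla\sqrt u)^2$.

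The relative entropy with respect to $\mu$ starts below $CN$. It decreases at rate $\frac12\sum c\,\nabla u\,\nabla\log u\ge2\mathcal E_t$. Hence $\int_0^\infty\mathcal E_t\,dt\le CN$.

Summation by parts, Cauchy–Schwarz and the bound $\sum c\,u\le CN$ give

$$
N\,E\psi(\boldsymbol x^t)^2=-\frac12\sum c\,\nabla(u\psi)\,\nabla A\le C\sum c\,|\nabla u|+C\le C\sqrt{N\mathcal E_t}+C.
$$

Moreover $|\mathcal L(\psi^2)|\le C$, so $E\psi(\boldsymbol x^t)^2$ is Lipschitz in $t$. Averaging over the intervals $[jL,jL+h]$ with $h\le L$ yields

$$
\frac1n\sum_{j<n}E\psi(\boldsymbol x^{jL})^2\le Ch+\frac CN+\frac C{\sqrt{nh}}.
$$

Letting $N\to\infty$ and then $h\to0$ gives (6).

*(b) SIS.* We first show that on the infinite regular tree, the law at time $t$ converges from every automorphism-invariant initial law $\nu$. This adapts the classical lattice argument in [23]. The empty configuration is absorbing, so we may assume that $\nu$ gives it no mass.

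Let $A$ be a finite set. By self-duality [23], the probability that $A$ is healthy at time $t+1$ equals the probability that $A_t$ is healthy in $\boldsymbol x^1$. Here $A_t$ is the infected set of an independent SIS process started from $A$. On survival $|A_t|\to\infty$, because sets of bounded size die out with probability bounded below.

Let $\eta_r$ be the $\nu$-probability that a ball of radius $r$ is healthy, so that $\eta_r\to0$. Condition on a nonempty $A_t$. By invariance and Markov's inequality, with probability at least $1-2\eta_r$ half of its nodes are within distance $r$ of an initial infection. Among these, choose a number proportional to $|A_t|$ with disjoint radius-$r$ balls. Each is infected at time 1 through its own ball, independently and with probability bounded below.

Letting $t\to\infty$ and then $r\to\infty$, the probability that $A$ is healthy tends to the extinction probability from $A$. So the law $\nu_t$ converges. The limit is stationary, and $\nu_t(\mathcal Lg)\to0$ for every pattern.

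Now choose $J$ uniformly in $\{0,\dots,n-1\}$. Along a subsequence, the empirical neighborhood law of $(G_N,\boldsymbol x^{JL})$ converges in distribution to a random law $\nu$. This law is unimodular and lives on the regular tree, so it corresponds to an automorphism-invariant law [20]. For fixed $m$,

$$
E|\psi_g(\boldsymbol x^{JL})|=E|\psi_g(\boldsymbol x^{(J+m)L})|+O(m/n).
$$

Condition on $\boldsymbol x^{JL}$. By Lemma 1, $\psi_g(\boldsymbol x^{(J+m)L})$ has variance $o(1)$, and its mean is the empirical average of a continuous function of the environment. The right side thus tends to $E|\nu_{mL}(\mathcal Lg)|$. This tends to zero as $m\to\infty$, by bounded convergence. ∎

## VI. Counterexamples: proof of Proposition 2

Take a thin bipartite graph with $n$ *bit nodes* of degree 12 and $4n$ *parity nodes* of degree 3. The states are $0$, $1$ and blank. Tests show the state exactly. They occur at rate 1 on parity nodes and at rate $1/44$ on bit nodes.

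- **(i)** Nothing moves, so every configuration is steady. The bits are independent and uniform, and each parity node holds the sum of its neighbors modulo 2. The initial state is undisclosed. We estimate at time 1.
- **(ii)** All nodes start blank. At a large rate $K$, a blank bit node takes a uniform value, and a blank parity node whose neighbors are all set takes their sum. We estimate at time 1.
- **(iii)** At each epoch all bits are redrawn, and parity nodes take the sum of the previous bits. Tests occur at each epoch, with probability $1/2$ on parity nodes and $1/44$ on bit nodes. We estimate the parity nodes at epoch 2. Only their tests at that epoch and the bit tests at epoch 1 are relevant.

Call a node *read* if a test has shown its relevant value. Conditionally on the times at which nodes are set, nodes are read independently of each other and of the values.

Call a parity node *early* if it is set by time $1-\log2$. In (i) and (iii), all parity nodes count as early. An early node is read with probability in $[1/2,\,1-1/e]$. For large $K$, the expected number of early nodes is at least $3n$.

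*Global information.* Call a parity node *free* if its equation is not a linear combination of the equations of the other read parity nodes. At most $n$ nodes are both free and read, since their equations are linearly independent. Being free is conditionally independent of being read, so the expected number of free early nodes is at most $2n$. In expectation, at least $n/e$ nodes are therefore early, unread and determined by the other reports.

*Local information.* In a tree-like ball, each bit is either determined by the reports in its own branch or uniform. This remains true if all setting times are disclosed. Suppose even that all parity nodes of the branch are read, and that every test of a bit node shows its value. The probability $u_m$ that a bit is determined from $m$ layers then satisfies

$$
u_0\le\frac1{44},\qquad u_{m+1}\le\frac1{44}+11u_m^2.
$$

Hence $u_m\le1/22$ for all $m$. An unread parity node has a symmetric local posterior unless all three of its bits are determined. The expected number of exceptions is at most $4n/22^3+o(n)$.

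Encode the state of a parity node by $s_i=\pm1$, or $0$ if it is blank. The two counts give, for every $R$,

$$
\sum_iE\,\Big|E[s_i\mid\text{all reports}]-E[s_i\mid\text{reports in }B_R(i)]\Big|\ge\Big(\frac1e-\frac4{22^3}\Big)n-o(n).
$$

By Cauchy–Schwarz, the mean-square gap is bounded below independently of $R$. Among all functions of the local reports, the local posterior is the closest in mean square to the global one. The bound therefore holds for every local estimator. ∎

## VII. Time grid and bond dimension

Fix $R$ and $L$. Up to isomorphism there are finitely many tree-shaped balls of radius $2R+1$ with types and initial states. On each of them, the belief is a conditional probability for a finite Markov chain.

Take a step $\Delta t=L2^{-m}$ with $m$ large. Replace this chain by the parallel dynamics in which each jump and each report has probability $\Delta t$ times its rate. Record only the symbol of the first report of each node in each time bin. The laws of the grid states and recorded symbols in the two models differ by $O(\Delta t)$ in total variation.

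As $m\to\infty$, the recorded data increase to the full reports. Martingale convergence and Lemma 1(b) show that the discrete beliefs converge in mean square to the continuous ones. At times between grid points we use the preceding grid point, and the same convergence holds.

The discrete equations are those of [2]. A message is a function of $L/\Delta t+1$ pairs of states, so it has an exact matrix-product form with bond dimension at most $q^{2(L/\Delta t+1)}$. To reach a given accuracy in Theorem 3, choose $L$, then $R$, then $\Delta t$. None of these grows with $N$ or with the number of windows. Each node therefore needs a bounded number of operations per window, for a total of $O(Nn)$.
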